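\documentclass[12pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\makeatletter
\renewcommand{\@seccntformat}[1]{\csname the#1\endcsname.\quad}
\makeatother

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Last Answer Suffices:\\ A Short Proof of the Nakamura--Okamoto Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Nakamura and Okamoto proved that, with at least three bidders and a common finite set of at least three values, a finite deterministic private query protocol for the second-price auction cannot be both lower-tail contextually private and prior-free credible. We give a shorter proof in which the seller simulates no bidder and postpones no message. At one valuation profile she learns every value, and privacy ensures that the last answer she needs affects the price but not the winner. She misrepresents that answer to the winner and follows the rules at all other profiles.
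\end{abstract}

How elaborate must a seller's deception be to exploit an auction that protects its losers? \citet{NakamuraOkamoto2026} study second-price auctions conducted by a finite, deterministic sequence of private questions, with at least three bidders and a common finite set of at least three values. They prove that if the questions never distinguish among losing values strictly below the price, then the seller has an undetectable deviation that sometimes gains revenue and never loses any. We prove the same theorem with a deviation that starts only when she has nothing left to learn.

For example, let three bidders have values $(9,0,0)$, drawn from $\{0,\ldots,9\}$, and let the seller ask about descending thresholds. Bidder 1 accepts 9 at once, and bidders 2 and 3 take turns refusing $9,8,\ldots,1$. Just before bidder 3 refuses 1, only two profiles remain, $(9,0,0)$ and $(9,0,1)$, and bidder 1 wins at both. After the refusal, the seller can treat bidder 1 as though the profile were $(9,0,1)$ and charge him 1. The losers see nothing unusual.

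Every protocol covered by the theorem contains such a moment (Lemma~\ref{lem:last}). There is a profile at which one bidder has the top value, the rest have the bottom value, and the seller learns all these values, the winner's first. Consider the bidder whose value she learns last. If he could still have the top value just before his decisive answer, the price could still be the top value. But she already knows that a third bidder has the bottom value, which would violate privacy at that price. The decisive answer therefore cannot change the winner, and she can misrepresent it as in the example.

The only earlier proof we know is that of \citet{NakamuraOkamoto2026}. Their Lemma~1 shows that the first informative question singles out the top value. We borrow this observation and reprove it. Most of their work lies in their Lemma~2, where the seller departs from the protocol immediately after that question, when the winner may still be in doubt. She simulates the identified bidder and stores his messages while questioning the others. She then replays the messages if he loses, or substitutes those of a payment-maximizing profile if he wins. A comparison of payments, divided into cases by tie-breaking priority, completes their argument. Our new step is to apply privacy once more, at the last answer. This step takes a few lines and replaces the simulation, the stored messages, the maximization, and both case distinctions. Undetectability then has to be checked at a single profile.

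Undetectable deviations and prior-free credibility come from \citet{AkbarpourLi2020}, who also use the device of giving the winner a more expensive account of his opponents. The concern about such cheating is older; see \citet{RothkopfTeisbergKahn1990}. Lower-tail privacy is Nakamura and Okamoto's weakening of the contextual privacy of \citet{HauptHitzig2026}. We also use the standard fact that the profiles consistent with a history form a product set, which underlies earlier impossibility results for private computation \citep{Kushilevitz1992,BrandtSandholm2008}. The proof below is self-contained.

\section{Protocols, Privacy, and Credibility}\label{sec:model}

The model is that of \citet{NakamuraOkamoto2026}. There is one object and there are $n\ge3$ bidders, each with a value in $V=\{a_1<\cdots<a_m\}$, where $a_1\ge0$ and $m\ge3$. At a profile $v\in V^n$, the \emph{second-price rule} gives the object to $w(v)$, the lowest-indexed bidder among those with the highest value. He pays $\ell(v)=\max_{k\ne w(v)}v_k$, and the others pay nothing.

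\begin{definition}[Private query protocol]
A protocol $P$ is a finite rooted tree. Every nonterminal node names a bidder and a query $q$, which includes a map $\rho_q$ from $V$ to a finite set of answers. A recipient with value $v_k$ answers $\rho_q(v_k)$, and this answer selects the successor node. Every terminal node names an allocation and payments. The nodes that a profile $v$ \emph{reaches} in this way form its \emph{path}. The protocol \emph{implements} the second-price rule if the path of every $v$ ends in the second-price outcome at $v$.
\end{definition}

A query may be repeated, may have a constant answer, and may carry unverifiable claims about earlier events. The \emph{transcript} $z^P(v)$ lists in order the recipients, queries, and answers on the path of $v$, followed by the outcome. Profiles with equal transcripts thus have the same path. Bidder $k$'s \emph{observation} $O_k^P(v)$ contains only his own queries and answers, in order, and his own allocation and payment.

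\begin{definition}[Lower-tail contextual privacy]
A protocol $P$ is \emph{lower-tail contextually private} if $z^P(v'_k,v_{-k})=z^P(v)$ whenever $k\ne w(v)$ and both $v_k$ and $v'_k\in V$ are strictly below $\ell(v)$.
\end{definition}

In place of $P$, the seller may use any \emph{run} $D$: a deterministic procedure that selects queries and recipients in light of past answers and ends with a feasible allocation and payments, losers paying zero. Bidders still answer according to $\rho_q$. Let $O_k^D(v)$ be what bidder $k$ then observes. The run is \emph{safe} if, for all $v$ and $k$,
\[
O_k^D(v)=O_k^P(v_k,\widehat v_{-k})\quad\text{for some }\widehat v_{-k}\in V^{n-1}.
\]

\begin{definition}[Prior-free credibility]
A protocol $P$ is \emph{prior-free credible} unless some safe run collects at least as much revenue as $P$ at all profiles and more at one or more of them.
\end{definition}

\section{Privacy Lets the Seller Misrepresent One Answer}\label{sec:main}

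\begin{theorem}[Nakamura and Okamoto]\label{thm:main}
Let $n\ge3$ and $m\ge3$. A private query protocol that implements the second-price rule and is lower-tail contextually private is not prior-free credible.
\end{theorem}

Fix such a protocol $P$. We locate the answer to be misrepresented and then describe the run.

\subsection{The Last Value to Be Learned}

A bidder's value is \emph{possible} at a node if it fits the answers he has given on the way there, and \emph{known} if it is his only possible value. A profile reaches a node exactly when each of its coordinates is possible there. An answer can change only the respondent's possible values, so values become known one at a time.

\begin{lemma}[Privacy and the last answer]\label{lem:last}
There are distinct bidders $i$ and $j$ and a node $h$ querying $j$ with the following properties, where $x$ is the profile with $x_i=a_m$ and all other values $a_1$. The profile $x$ reaches $h$, and no other profile reaches the next node on its path. Some profile $y=(b,x_{-j})$ with $a_1<b<a_m$ also reaches $h$.
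\end{lemma}

\begin{proof}
The outcome is not constant, so all profiles share a path up to a first query with nonconstant $\rho_q$. Take $i$ to be the bidder it addresses. When two of his opponents have value $a_m$, privacy makes all his values below $a_m$ answer alike. Hence the answer of $a_m$ is given by no other value, and on the path of $x$ his value is the first to become known.

At the end of that path every value is known, since $i$ wins at price $a_1$ only if all his opponents have value $a_1$. Let $j\ne i$ be the bidder whose value becomes known last, through his answer at node $h$. Only $x$ reaches the next node. At $h$, all values except $j$'s are known, and some $b>a_1$ is possible for $j$. So $y=(b,x_{-j})$ reaches $h$.

Take a third bidder $k$. If $b=a_m$, then $k$ loses at $y$ and $\ell(y)=a_m>a_2$. By privacy $(a_2,y_{-k})$ also reaches $h$, although $k$'s value is known there to be $a_1$. Thus $b<a_m$.
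\end{proof}

\subsection{Overcharging at One Profile}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $i,j,h,x,y$ from Lemma~\ref{lem:last}. Under $P$, bidder $i$ wins at both profiles, paying $a_1$ at $x$ and $b$ at $y$.

Let $D$ follow $P$ unless play reaches $h$ and $j$ answers as at $x$, which happens exactly when the profile is $x$. In that event, the seller sends $i$ his remaining queries from the path of $y$, sends every other bidder his remaining queries from the path of $x$, and sells to $i$ at price $b$.

At $x$, each $k\ne i$ observes $O_k^P(x)$. Bidder $i$ observes $O_i^P(y)$, because the two paths coincide up to $h$, the query at $h$ is not his, and $y_i=x_i$. So $D$ is safe. It collects $b>a_1$ at $x$ and agrees with $P$ at every other profile.
\end{proof}

\section{What Does the Deviation Require?}\label{sec:require}

The run always sells to the prescribed winner, so the proof applies whether or not the seller may withhold the object. It never asks who wins a tie, so it applies to every deterministic tie-breaking rule. The seller also has no need to hide a delay, whereas the original construction relies on a bidder not noticing that his queries were postponed.

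\begin{remark}[Observed dates]
Suppose that $P$ executes a node of depth $t$ in period $t$, and that each bidder also observes the dates of his own queries and outcome. Suppose too that a deviating seller can contact different bidders in the same period. Then Theorem~\ref{thm:main} still holds. After $h$, the seller gives $i$ his queries and outcome on the dates prescribed at $y$, and gives the others theirs on the dates prescribed at $x$. All these dates come after $j$'s answer at $h$, so the schedule is feasible. The dated observations are again those of $y$ for bidder $i$ and those of $x$ for everyone else.
\end{remark}

\section{Conclusion}

In the setting of Theorem~\ref{thm:main}, credibility fails even against a seller who obeys the protocol until she knows every value. Privacy forces her, at some profile, to identify the winner before she hears the answer that fixes his price, and she need only misrepresent that answer.

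The shorter argument gives the full impossibility theorem, but it guarantees a gain of only $a_2-a_1$, at one profile. \citet{NakamuraOkamoto2026} also use their simulation to obtain large gains on fine grids, to count privacy violations, and to treat other payment rules. We do not reprove those further results.

\end{document}
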